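# Minimax estimation of densities and quantiles for an arbitrary imperfect simulation model with a bounded, Hölder smooth residual

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the distribution of the outcome of a technical system from $n$ real experiments, a known but imperfect simulation model, and a known input distribution. The residual of the model is assumed to be bounded and to have a Hölder continuous conditional density, with known constants and known exponents below one. For every measurable model, every input distribution and every $n$, we determine the minimax $L_1$ risk for the density and for the quantile function, up to a factor which depends on none of these three. The risk is given by a vector-valued modulus of continuity. It is attained by plugging in a ridge estimate of the conditional density whose basis is adapted to the model. In contrast, every rule which fits a residual distribution without reference to the model and then simulates from it suffers from the curse of dimensionality for some model. For analytic models of one uniformly distributed input we compute the minimax exponent for the density, and we give conditions under which it exceeds that of every estimate which does not see the inputs of the experiments.

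*AMS classification:* Primary 62G07; secondary 62C20, 62P30.

*Key words and phrases:* Conditional density estimation, Grothendieck's inequality, imperfect models, $L_1$ error, minimax risk, uncertainty quantification.

## 1 Introduction

An engineer who needs the distribution of the outcome $Y$ of a technical system usually has two sources of information. One is a simulation model $\bar m:\mathbb R^d\to\mathbb R$, which predicts $Y$ from a random input $X$ cheaply but with error. The other consists of a few real experiments, that is, independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. In the drop tests studied by Kohler and Krzyżak (2017), for instance, $X$ is the drop height of a suspension strut, $Y$ is its maximal compression, and $n=20$. The quantities of interest are the density $g_Y$ and the quantiles $q_{Y,\alpha}$ of $Y$.

Kohler and Krzyżak proposed to combine the two sources by writing

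$$Y=\bar m(X)+\bar\epsilon ,$$

estimating the conditional density $g(\cdot,x)$ of $\bar\epsilon$ given $X=x$, and simulating from the corrected model. They allow any measurable $\bar m$ and assume

(A1) $|g(u,x)-g(u,x')|\le C_1\|x-x'\|^r$ for all $u,x,x'$,

(A2) $|g(u,x)-g(v,x)|\le C_2|u-v|^s$ for all $u,v,x$.

We work in this model under three restrictions. The exponents satisfy $r,s\in(0,1)$. The function $\bar m$ and the distribution $\mathbf P_X$ are known, which corresponds to unlimited computer experiments. Finally the residual is bounded, and we measure $Y$ in units of that bound:

(A3) $g(u,x)=0$ for $|u|\ge1$.

In this setting the error bound of Kohler and Krzyżak (2017, Remark 2) is, up to logarithms,

$$n^{-rs/(r(2s+1)+ds)} .\tag{1}$$

It is inherited from the estimation of $g$ itself (cf. Efromovich (2007), Bott and Kohler (2017)), and it does not depend on $\bar m$. So it leaves open the questions behind their proposal. How much is a given simulation model worth, how should it be combined with the experiments, and when does the combination improve the rate?

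Other work on imperfect models addresses different situations. Devroye, Felber and Kohler (2013), Ditkowski, Fibich and Sagiv (2020) and Kohler and Krzyżak (2021) bound the error of density estimates in terms of the error of a surrogate; see Kersting and Kohler (2020) for a review. If the residual is independent of $X$, convolution estimates can reach the rate $n^{-1/2}$ (Escanciano and Jacho-Chávez (2012), Støve and Tjøstheim (2012)), although singularities can slow such estimates down (Schick and Wefelmeyer (2009)). Prediction-powered inference reduces the variance of estimates of finite-dimensional parameters (Angelopoulos et al. (2023), Takeishi, Ding and He (2026)). Doumèche (2026) obtains minimax rates for regression with an imperfect differential equation as prior information.

Our main result, Theorem 1, determines the minimax risk under (A1)–(A3) separately for each $\bar m$, $\mathbf P_X$ and $n$, up to a factor depending only on $d,r,s$ and $C_2$. It covers the density, the quantile function and general linear targets under $L_1$ loss. For bounded $\bar m$, Theorem 2 expresses the risk for the density through oscillatory integrals of $\bar m$. This has the following consequences for the density.

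- If $r\le s$, no bounded Lipschitz model improves the rate $n^{-s/(2s+1)}$ of the ordinary kernel estimate.
- If $r>s$, the combination can beat every estimate based on $Y_1,\dots,Y_n$. For $\bar m(x)=x^3$, $X$ uniform on $[0,1]$, $r=3/4$ and $s=1/4$, the minimax exponent is $3/10$. Without the inputs $X_i$ it is at most $7/26$, even if $\bar m$ is known. The exponent in (1) is $3/22$.
- Every exponent in $[s/(2s+1),1/2)$ is the minimax exponent of some model.

Theorem 3 shows that fitting a residual distribution without reference to $\bar m$ and simulating from it cannot be optimal for all models in high dimension.

The closest earlier results come from general minimax theory. For a single linear functional, the minimax risk is determined up to a constant by a modulus of continuity (Donoho and Liu (1991), Juditsky and Nemirovski (2009)). Linear estimates are also optimal up to a constant in diagonal Gaussian problems (Pinsker (1980), Donoho, Liu and MacGibbon (1990)). For general linear maps observed in Gaussian noise, Juditsky and Nemirovski (2018a, 2018b) prove that linear estimates are optimal up to logarithmic factors, over sets which include discretized Hölder balls. Our upper bound uses the idea of a least favourable covariance from this literature.

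The new step is a lower bound which loses no logarithm, although the map and the design are arbitrary. The difficulty is that the paths of the least favourable Gaussian process need not lie in the Hölder class. We truncate its coefficients in a Haar basis adapted to $\mathbf P_X$, and we restore continuity by averaging over random grids, a device from Garnett and Jones (1982) and Nazarov, Treil and Volberg (2003). We then show that the discarded part is a small multiple of another admissible process, so that its effect is a small fraction of the modulus. This last argument is modelled on the truncation proof of Grothendieck's inequality (see Vershynin (2018), Section 3.5).

We write $\|\cdot\|$ for the norm of a Euclidean or Hilbert space, $I$ for the identity matrix and $I_A$ for the indicator of a set $A$. We put $t_+=\max\{t,0\}$ and $T_b(t)=\max\{-b,\min\{b,t\}\}$. The letters $c,c'$ denote positive constants which may change from line to line.

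Section 2 defines the estimate and Section 3 states the main results. Section 4 applies them to particular models. The proofs are in Section 5.

## 2 Definition of the estimate

Fix $r,s\in(0,1)$, $C_1>0$ and $C_2\ge1$. Let $\mathcal G$ be the set of conditional densities satisfying (A1)–(A3). It contains

$$g_0(u,x)=g_0(u)=\tfrac{1+s}{2}\,(1-|u|)_+^s .$$

Every function $f$ satisfying (A2) and (A3) obeys

$$|f(u,x)|\le C_2(1-|u|)_+^s\le 2C_2\,g_0(u).\tag{2}$$

On $D=(-1,1)\times\mathbb R^d$ we use the finite measure $\mu(du,dx)=g_0(u)^{-1}\,du\,\mathbf P_X(dx)$.

A *linear target* is a function $\tau_g$ on a $\sigma$-finite measure space $(\mathcal Y,\nu)$ of the form

$$\tau_g=\tau_{g_0}+L(g-g_0),\qquad Lf(y)=\int_D f\,d\kappa_y ,$$

where $\tau_{g_0}$ is known and $(\kappa_y)$ is a known kernel of finite measures with $\int\kappa_y(D)\,\nu(dy)<\infty$. The loss of an estimate $\hat\tau$ is $\int|\hat\tau-\tau_g|\,d\nu$. In our two main examples $\nu$ is Lebesgue measure on $\mathbb R$. The density $g_Y$ corresponds to

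$$Lf(y)=\mathbf E f(y-\bar m(X),X),\tag{3}$$

and the distribution function $G_Y$ corresponds to

$$Lf(y)=\mathbf E\Big\{I_{\{|y-\bar m(X)|<1\}}\int_{-1}^{y-\bar m(X)}f(u,X)\,du\Big\}.\tag{4}$$

Failure probabilities, and the density of $Y$ under a different input distribution, are further examples.

Let $\mathcal F$ be the set of all functions $F:\mathbb R\times\mathbb R^d\to\mathbb R^N$, with $N\in\mathbb N$ arbitrary, which satisfy (A1)–(A3) in the Euclidean norm and $\int F(u,x)\,du=0$ for all $x$. We apply $L$ componentwise and put

$$S_F=\int FF^T\,d\mu,\qquad V(F)=\int\Big(LF(y)^T(I+nS_F)^{-1}LF(y)\Big)^{1/2}\nu(dy).$$

The estimate is built in two steps. First, without using the data, we choose $F\in\mathcal F$ with

$$\Big(1+\frac1{4nC_2^2}\Big)V(F)^2\ \ge\ \sup_{G\in\mathcal F}V(G)^2 .\tag{5}$$

The components of $F$ serve as basis functions. They depend on $\bar m$ through $L$. Second, with the residuals $\bar\epsilon_i=Y_i-\bar m(X_i)$, we compute the ridge estimate

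$$\hat g(u,x)=g_0(u)+F(u,x)^T(I+nS_F)^{-1}\sum_{i=1}^n\frac{F(\bar\epsilon_i,X_i)}{g_0(\bar\epsilon_i)}$$

and plug it in:

$$\hat\tau_n=\tau_{g_0}+L(\hat g-g_0).\tag{6}$$

The function $\hat g(\cdot,x)$ integrates to one but may take negative values.

Quantiles are obtained from an estimate $\hat G$ of $G_Y$ by rearrangement (cf. Chernozhukov, Fernández-Val and Galichon (2010)):

$$\hat q_\alpha=\int\big(I_{\{\hat G(y)<\alpha\}}-I_{\{y<0\}}\big)\,dy .$$

The same formula applied to $G_Y$ gives $q_{Y,\alpha}$. Hence Fubini's theorem yields

$$\int_0^1|\hat q_\alpha-q_{Y,\alpha}|\,d\alpha\le\int|\hat G-G_Y|\,dy .$$

Conversely, any quantile estimate defines $\hat G(y)=\int_0^1I_{\{\hat q_\alpha\le y\}}d\alpha$, for which the opposite inequality holds. So the minimax $L_1$ risk for the quantile function equals that for the target (4).

## 3 Main results

The minimax risk of a linear target is

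$$R_n=\inf_{\hat\tau}\sup_{g\in\mathcal G}\mathbf E\int|\hat\tau-\tau_g|\,d\nu .$$

The infimum is over all estimates based on the $n$ experiments, with full knowledge of $\bar m$, $\mathbf P_X$ and $\mathcal G$. Define

$$\mathcal F_n=\Big\{F\in\mathcal F:\ \int(e^TF)^2d\mu\le\frac1n\ \text{ for every unit vector } e\Big\},\qquad \Psi_n=\sup_{F\in\mathcal F_n}\int\|LF(y)\|\,\nu(dy).$$

By (2), $\Psi_n$ is finite.

**Theorem 1.** *Let $r,s\in(0,1)$, $C_1>0$ and $C_2\ge1$. There is a constant $c_1>0$, depending only on $d,r,s$, such that for every measurable $\bar m$, every distribution $\mathbf P_X$ on $\mathbb R^d$, every linear target and every $n\in\mathbb N$, the estimate (6) satisfies*

$$\frac{c_1}{C_2}\,\Psi_n\ \le\ R_n\ \le\ \sup_{g\in\mathcal G}\mathbf E\int|\hat\tau_n-\tau_g|\,d\nu\ \le\ \big(4+\sqrt{2C_2}\big)\,\Psi_n .$$

**Remark 1.** Restricted to $N=1$, the supremum $\Psi_n$ is a modulus of continuity of the kind used by Donoho and Liu (1991). For the density this scalar modulus is at most $n^{-1/2}$, by the Cauchy–Schwarz inequality, so vector values are essential. In $\mathcal F_n$ all components share one smoothness budget, while each direction has its own information budget $1/n$.

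**Remark 2.** If the residual is bounded by $\sigma$, the theorem applies to $Y/\sigma$ and $\bar m/\sigma$. Since its constants do not depend on the model, it holds uniformly in $\sigma$ when (A1) and (A2) are imposed on the rescaled residual. For quantiles this uniformity carries the content of the theorem, because for a fixed bounded model the order statistics already have the rate $n^{-1/2}$.

**Remark 3.** Our proof of the lower bound needs $r,s<1$, and we leave the Lipschitz case open. The estimate uses the values of $r,s,C_1,C_2$. We do not study the numerical solution of (5).

For the density, the modulus can be written in terms of frequencies. Suppose $|\bar m|\le B$ with $B\in\mathbb N$. Put $p=2B+2$ and $\Omega=\{2\pi j/p:j\in\mathbb N\}$. Call a family of functions $a_\omega:\mathbb R^d\to\mathbb C$, $\omega\in\Omega$, *admissible* if

(S1) $\sum_\omega|a_\omega(x)-a_\omega(x')|^2\le C_1^2\|x-x'\|^{2r}$ for all $x,x'$,

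(S2) $\sum_{\omega\ge W}|a_\omega(x)|^2\le W^{-2s}$ for all $x$ and all $W>0$,

(S3) $\mathbf E|a_\omega(X)|^2\le1/n$ for all $\omega$.

**Theorem 2.** *Under the assumptions of Theorem 1 let $|\bar m|\le B$, and let the target be $g_Y$. Put*

$$\Phi_n=\sup_{(a_\omega)\ \mathrm{admissible}}\Big(\sum_{\omega\in\Omega}\big|\mathbf E\{a_\omega(X)e^{i\omega\bar m(X)}\}\big|^2\Big)^{1/2}.$$

*Then $c\,\Phi_n\le R_n\le c'\,\Phi_n$, and $c\,n^{-1/2}\le R_n\le c'\,n^{-s/(2s+1)}$. The constants depend only on $d,r,s,C_2$ and $B$.*

The basis of our estimate depends on the model. Now consider instead a *model-blind simulation rule*. Such a rule computes a conditional probability distribution for the residual from the pairs $(\bar\epsilon_i,X_i)$, in the same way for every $\bar m$. It then estimates the distribution of $Y$ by that of $\bar m(X)+\hat\epsilon$, where $\hat\epsilon$ is drawn from the fitted distribution. The method of Kohler and Krzyżak (2017) has this form when $\bar m$ is known, the bandwidths are computed from these pairs, and a default distribution is used for empty windows.

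**Theorem 3.** *Under the assumptions of Theorem 1 let $X$ be uniform on $[0,1]^d$. For every $n$ and every model-blind simulation rule there are a model $\bar m$ with values in $\{0,1\}$ and a $g\in\mathcal G$ for which the expected total variation error and the expected $L_1$ error of the quantile function are both at least $c\,n^{-r/d}$. Here $c$ depends only on $d,r,s,C_1$.*

**Remark 4.** The model in Theorem 3 may depend on $n$. Uniformly over such models, the order statistics have error $O(n^{-1/2})$ and the minimax risk for the density is $O(n^{-s/(2s+1)})$. So in the worst case every model-blind simulation rule loses a power of $n$, for quantiles if $d\ge2$ and for the density if $d>r(2s+1)/s$. The argument is in the spirit of Robins and Ritov (1997).

## 4 Application to smooth and rough models

In this section the target is the density $g_Y$, and the assumptions of Theorem 1 are in force. Constants may depend on everything except $n$, and $n$ is large.

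**Corollary 1.** *Let $\bar m$ be bounded and Hölder continuous with exponent $H\in(0,1]$, and put $\beta=\max\{s,r/H\}$. For every $d$ and every $\mathbf P_X$,*

$$R_n\ge c\,n^{-\beta/(2\beta+1)} .$$

*In particular $R_n$ has the exact order $n^{-s/(2s+1)}$ if $r\le sH$.*

By (A2), $g_Y$ is Hölder continuous with exponent $s$. So for $r\le sH$ the kernel estimate based on $Y_1,\dots,Y_n$ is already rate optimal. For smooth models this leaves the case $r>s$, in which the critical points of the model decide the rate.

**Corollary 2.** *Let $d=1$ and $r>s$. Let $X$ be uniform on $[0,1]$, and let $\bar m$ be real analytic and nonconstant on $[0,1]$. Let $k$ be the maximum over $x_0\in[0,1]$ of the order of the zero of $\bar m-\bar m(x_0)$ at $x_0$. For $k\ge2$ put*

$$\eta=\min\Big\{\frac1k,\frac{r-s}{r(k-1)}\Big\},\qquad \eta'=\min\Big\{\eta,\frac sr\Big\},$$

*and define*

$$\gamma=\frac r{2r+1}\quad\text{if } k\le2+\frac1r,\qquad\quad \gamma=\frac{s+\eta}{2s+1+\eta'}\quad\text{if } k>2+\frac1r .$$

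*a) We have $c\,n^{-\gamma}\le R_n\le c'(\log n)^3n^{-\gamma}$.*

*b) Suppose that $r\le ks$ and $r(k-1)>1$. Then every estimate which uses only $Y_1,\dots,Y_n$, $\bar m$ and $\mathbf P_X$ has maximal risk at least $c\,n^{-\gamma'}$, where*

$$\gamma'=\frac{s+\eta}{2s+2\eta+1}<\gamma .$$

The model alone cannot give a consistent estimate. Under the conditions of part b), the combination is therefore polynomially better than either source on its own, for a fixed model and a fixed class.

The next result shows that the exponent in Corollary 1 is attained by rough models.

**Corollary 3.** *Let $X$ be uniform on $[0,1]$, and let $\bar m$ be a path of a fractional Brownian motion with Hurst index $H\in(0,1)$. For almost every path, $R_n=n^{-\beta/(2\beta+1)+o(1)}$ with $\beta=\max\{s,r/H\}$.*

## 5 Proofs

We use the functions $\chi(u)=(1-|u|)_+$ and $\psi(u)=\sin(\pi u)I_{[-1,1]}(u)$, and the operator

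$$\Pi f(u,x)=f(u,x)-g_0(u)\int f(v,x)\,dv .$$

It fixes the elements of $\mathcal F$, and $\int\Pi f(u,x)\,du=0$. It is a contraction of $L_2(\mu)$, because $\int(\Pi f)^2/g_0\,du=\int f^2/g_0\,du-(\int f\,du)^2$. If a function $f$ with values in a Hilbert space satisfies (A1)–(A3), then so does $\Pi f/3$. This follows from $g_0\le1$ and the first inequality in (2).

### 5.1 A bound on the error of the ridge estimate

**Lemma 1.** *For every $g\in\mathcal G$ we have $\mathbf E\int|\hat\tau_n-\tau_g|\,d\nu\le(4+\sqrt{2C_2})\Psi_n$.*

**Proof.** Let $V^*=\sup_{G\in\mathcal F}V(G)$. For $G\in\mathcal F$ the function $(I+nS_G)^{-1/2}G$ belongs to $\mathcal F_n$. Hence $V^*\le\Psi_n$.

Let $F$ satisfy (5), and put $t^2=1/(4nC_2^2)$. The function $\theta=(g-g_0)/2$ belongs to $\mathcal F$, and (2) gives $nt^2\int\theta^2d\mu\le1$. Write

$$e_y=(I+nS_F)^{-1}LF(y),\qquad \phi_y=e_y^T(I+nS_F)e_y,\qquad b_y=L\theta(y)-n\int(e_y^TF)\,\theta\,d\mu .$$

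Then $V(F)=\int\sqrt{\phi_y}\,\nu(dy)$. Since $\int F\,du=0$, we have $\mathbf E\{F(\bar\epsilon,X)/g_0(\bar\epsilon)\}=2\int F\theta\,d\mu$. Thus the bias of $\hat\tau_n(y)$ is $-2b_y$. By (2), its variance is at most $2C_2\,n\,e_y^TS_Fe_y\le2C_2\phi_y$. Therefore

$$\mathbf E\int|\hat\tau_n-\tau_g|\,d\nu\le2\int|b_y|\,\nu(dy)+\sqrt{2C_2}\,V^* .\tag{7}$$

To bound the bias we add $t\theta$ to the basis. Let $G=(F,t\theta)$. The square of the integrand of $V(G)$ equals

$$\max_e\Big\{2e^TLG(y)-\|e\|^2-n\int(e^TG)^2d\mu\Big\}.$$

For $e=(e_y,w)$ the expression in braces is

$$\phi_y+2twb_y-w^2\Big(1+nt^2\int\theta^2d\mu\Big).$$

The choice $w=tb_y/2$ makes it at least $\phi_y+t^2b_y^2/2$. By Minkowski's inequality,

$$V(G)^2\ge V(F)^2+\frac{t^2}2\Big(\int|b_y|\,\nu(dy)\Big)^2 .$$

On the other hand, $G/\sqrt{1+t^2}\in\mathcal F$, and $V(\lambda G)\ge\lambda V(G)$ for $0<\lambda\le1$. So $V(G)^2\le(1+t^2)(V^*)^2$. By (5), $V(F)^2\ge(1-t^2)(V^*)^2$. Together these inequalities give $\int|b_y|\,\nu(dy)\le2V^*$, and (7) completes the proof. □

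### 5.2 Truncation of a Gaussian process to the Hölder class

For $F\in\mathcal F_n$ and a standard normal vector $\zeta$, the process $\zeta^TF$ satisfies (A1) and (A2) only in mean square. The next lemma replaces it by a process all of whose paths are Hölder continuous with a fixed constant.

**Lemma 2.** *There is a constant $K\ge1$, depending only on $d,r,s$, with the following property. For every $\mathbb R^N$-valued $F\in\mathcal F_n$ there is a measurable family of real functions $\theta_\zeta$, $\zeta\in\mathbb R^N$, such that*

*a) $\theta_\zeta/K\in\mathcal F$ for all $\zeta$;*

*b) $\int(\theta_\zeta-\theta_{\zeta'})^2d\mu\le\frac2n\|\zeta-\zeta'\|^2$ for all $\zeta,\zeta'$;*

*c) $\mathbf E\int|L\theta_\zeta(y)-\zeta^TLF(y)|\,\nu(dy)\le\Psi_n/8$ if $\zeta$ is standard normal.*

**Proof.** The constants $K_0,\dots,K_3$ below depend only on $d,r,s$. Write $z=(z_0,\dots,z_d)=(u,x)$. Put $\rho_0(t)=C_2|t|^s$, $\rho_i(t)=C_1|t|^r$ for $i\ge1$, and

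$$\rho(z,z')=\max_i\rho_i(z_i-z_i').$$

Conditions (A1) and (A2) imply the Lipschitz constant $d+1$ with respect to $\rho$, and they follow from the Lipschitz constant $1$.

Let $\mu'$ be the sum of $\mu$ and a measure on $D$ with a positive Lebesgue density and total mass $1/(nC_2^2)$. By (2),

$$\int(e^TF)^2d\mu'\le\frac2n\|e\|^2\qquad(e\in\mathbb R^N).\tag{8}$$

*Step 1: A random Haar system.* For $j\in\mathbb Z$ let $\ell_{ij}$ be the largest integer power of two with $\rho_i(\ell_{ij})\le2^{-j}$. Choose $j_0$ with $\ell_{0j_0}>2$, and let $U$ be uniform on $\prod_i[0,\ell_{ij_0})$. For $j\ge j_0$, the boxes of level $j$ are the half-open cells of the grid with side lengths $\ell_{0j},\dots,\ell_{dj}$, shifted by $U$. No box of level $j_0$ is contained in $D$. We pass from level $j-1$ to level $j$ by halving one coordinate at a time. This takes at most $K_0=\lceil1/s\rceil+d\lceil1/r\rceil$ rounds.

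For a box $Q\subset D$ let $F_Q$ be the $\mu'$-average of $F$ over $Q$. Whenever a box $Q$ is halved into $Q'$ and $Q''$ on the way from level $j-1$ to level $j$, we define functions $h$ of level $j(h)=j$ and coefficients $c_h\in\mathbb R^N$ as follows.

- If $Q\subset D$, we take $h=\frac{\mu'(Q'')}{\mu'(Q)}I_{Q'}-\frac{\mu'(Q')}{\mu'(Q)}I_{Q''}$ and $c_h=F_{Q'}-F_{Q''}$.
- If $Q\not\subset D$ and one half, say $Q'$, lies in $D$, we take $h=I_{Q'}$ and $c_h=F_{Q'}$.

The functions $h$ vanish outside $D$, are bounded by one, and are orthogonal in $L_2(\mu')$. Moreover $c_h=\int Fh\,d\mu'/\int h^2d\mu'$. The box $Q$ has $\rho$-diameter at most $2^{1-j}$, and in the second case it contains a zero of $F$. Hence

$$\|c_h\|\le\sigma_h:=2(d+1)2^{-j(h)} .$$

The sum $\sum_{j(h)\le j}c_hh$ equals $F_Q$ on each box $Q\subset D$ of level $j$, and it vanishes on the other boxes of that level. So it converges uniformly to $F$ as $j\to\infty$.

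*Step 2: Averaging over the grid gives Hölder continuity.* Let $b_h$ be elements of a Hilbert space, depending measurably on $U$, with $\|b_h\|\le\sigma_h$. We claim that $f=\mathbf E_U\sum_hb_hh$ satisfies

$$\|f(z)-f(z')\|\le K_1\rho(z,z').\tag{9}$$

Functions of level $j$ are constant on boxes of level $j$, and at most $K_0$ of them are nonzero at a given point. Let $P_j$ be the probability that $z$ and $z'$ lie in different boxes of level $j$. Then

$$\|f(z)-f(z')\|\le4(d+1)K_0\sum_j2^{-j}P_j .$$

Abbreviate $\rho=\rho(z,z')$ and $q=1/\max\{r,s\}>1$. Since $\rho_i(2\ell_{ij})>2^{-j}$, we have

$$P_j\le\sum_i\frac{|z_i-z_i'|}{\ell_{ij}}\le2(d+1)(2^j\rho)^q\qquad\text{if }2^j\rho\le1 .$$

Consequently

$$\sum_j2^{-j}P_j\le2(d+1)\rho\sum_{j:\,2^j\rho\le1}(2^j\rho)^{q-1}+\sum_{j:\,2^j\rho>1}2^{-j}\le K_2\,\rho ,$$

which proves (9).

*Step 3: Definition of $\theta_\zeta$.* For a constant $A\ge1$ to be chosen below, put

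$$\tilde\theta_\zeta=\mathbf E_U\sum_hT_{A\sigma_h}(\zeta^Tc_h)\,h,\qquad \theta_\zeta=\Pi\tilde\theta_\zeta .$$

By (9), a) holds with $K=\max\{1,3AK_1\}$. Truncation is Lipschitz with constant one. So Jensen's inequality, Bessel's inequality and (8) give

$$\int(\tilde\theta_\zeta-\tilde\theta_{\zeta'})^2d\mu'\le\mathbf E_U\sum_h\big((\zeta-\zeta')^Tc_h\big)^2\int h^2d\mu'\le\frac2n\|\zeta-\zeta'\|^2 .$$

Since $\mu\le\mu'$ and $\Pi$ is a contraction, b) follows.

*Step 4: The discarded part.* Let $\mathcal H$ be the $L_2$ space of the standard normal distribution on $\mathbb R^N$. Define $b_h\in\mathcal H$ and an $\mathcal H$-valued function $\Delta$ by

$$b_h(\zeta)=\zeta^Tc_h-T_{A\sigma_h}(\zeta^Tc_h),\qquad \Delta=\mathbf E_U\sum_hb_hh .$$

By Step 1, $\Delta(z)(\zeta)=\zeta^TF(z)-\tilde\theta_\zeta(z)$. The inequality $(|t|-A)_+\le t^2/(4A)$ gives $\|b_h\|\le\sigma_h/A$. By (9),

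$$\|\Delta(z)-\Delta(z')\|\le\frac{K_1}A\rho(z,z').\tag{10}$$

Next we show that

$$\int\langle e,\Delta\rangle^2d\mu'\le\frac2{nA^2}\qquad\text{for every unit vector }e\in\mathcal H.\tag{11}$$

Fix $U$, a function $f\in L_2(\mu')$ of norm one, and a finite set $\mathcal S$ of the functions $h$. The function $\varphi(\zeta)=\sum_{h\in\mathcal S}b_h(\zeta)\int fh\,d\mu'$ is odd and Lipschitz. Almost everywhere,

$$\nabla\varphi(\zeta)=\int Ff_\zeta\,d\mu',\qquad\text{where}\quad f_\zeta=\sum_{h\in\mathcal S}I_{\{|\zeta^Tc_h|>A\sigma_h\}}\frac{\int fh\,d\mu'}{\int h^2d\mu'}\,h .$$

By (8), $\|\nabla\varphi(\zeta)\|^2\le\frac2n\int f_\zeta^2d\mu'$. Each indicator has expectation at most $A^{-2}$. By orthogonality and Bessel's inequality, $\mathbf E\int f_\zeta^2d\mu'\le A^{-2}$. The Gaussian Poincaré inequality $\operatorname{Var}\varphi\le\mathbf E\|\nabla\varphi\|^2$ now gives $\mathbf E\varphi^2\le2/(nA^2)$.

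By Fatou's lemma the same bound holds for the sum over all $h$. Averaging over $U$ yields $\|\int f\Delta\,d\mu'\|^2\le2/(nA^2)$. Taking the inner product with $e$ and the supremum over $f$ proves (11).

By (10) and (11), there is a constant $K_3$ such that for $A=K_3$ the function $8\Pi\Delta$ satisfies all conditions defining $\mathcal F_n$, with $\mathcal H$ in place of $\mathbb R^N$. Any finite set of its coordinates in an orthonormal basis of $\mathcal H$ therefore forms an element of $\mathcal F_n$. By monotone convergence,

$$\int\|L\Pi\Delta(y)\|\,\nu(dy)\le\Psi_n/8 .$$

Since $\Pi F=F$, we have $L\Pi\Delta(y)(\zeta)=\zeta^TLF(y)-L\theta_\zeta(y)$. This proves c). □

### 5.3 Proof of Theorem 1

The upper bound is Lemma 1. For the lower bound choose $F\in\mathcal F_n$ with $\int\|LF\|\,d\nu\ge\Psi_n/2$, and take $\theta_\zeta$ from Lemma 2. Put

$$\delta=\frac{1-s}{10KC_2},\qquad g_\zeta=g_0+\delta\theta_\zeta .$$

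The function $g_0$ has Hölder constant $(1+s)/2$. So Lemma 2 a) and (2) show that $g_\zeta\in\mathcal G$ and $g_\zeta\ge g_0/2$. By Lemma 2 b), the $\chi^2$ divergence between single observations under $g_\zeta$ and $g_{\zeta'}$ is at most $4\delta^2\|\zeta-\zeta'\|^2/n$. The same bound then holds for the Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance between the two samples of size $n$ satisfies

$$\mathrm{TV}(\zeta,\zeta')\le\sqrt2\,\delta\,\|\zeta-\zeta'\| .$$

Let $\zeta$ be standard normal, let the data be generated from $g_\zeta$, and let $\hat\tau$ be any estimate. Fix $y$ with $v=LF(y)\ne0$. Put $Z=\zeta^Tv/\|v\|$, and let $\zeta'=\zeta-2Zv/\|v\|$ be the reflection of $\zeta$. Then $\zeta'$ is standard normal, $\|\zeta-\zeta'\|=2|Z|$ and $\zeta'^Tv=-\zeta^Tv$. For every statistic $\hat t$ and every fixed $\zeta$,

$$\mathbf E_{g_\zeta}|\hat t-\delta\zeta^Tv|+\mathbf E_{g_{\zeta'}}|\hat t-\delta\zeta'^Tv|\ge2\delta\|v\|\,|Z|\,\big(1-\mathrm{TV}(\zeta,\zeta')\big).$$

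Take $\hat t=\hat\tau(y)-\tau_{g_0}(y)$ and average over $\zeta$. Since $\delta\le1/10$,

$$\mathbf E\big|\hat\tau(y)-\tau_{g_0}(y)-\delta\zeta^TLF(y)\big|\ge\delta\|v\|\Big(\sqrt{2/\pi}-2\sqrt2\,\delta\Big)\ge\frac\delta2\|LF(y)\| .$$

For $v=0$ this bound is trivial. We integrate over $y$ and use $\tau_{g_\zeta}=\tau_{g_0}+\delta L\theta_\zeta$ together with Lemma 2 c). This gives

$$\mathbf E\int|\hat\tau-\tau_{g_\zeta}|\,d\nu\ge\frac\delta4\Psi_n-\frac\delta8\Psi_n=\frac{1-s}{80KC_2}\Psi_n .$$

The maximal risk over $\mathcal G$ is at least this average. □

### 5.4 Proof of Theorem 2

Let $L$ be given by (3). By Theorem 1 it suffices to prove the assertions for $\Psi_n$.

*Step 1: $\Psi_n\le c'\Phi_n$.* Let $F\in\mathcal F_n$, and put $A_\omega(x)=\int e^{i\omega u}F(u,x)\,du$. The function $LF$ is supported in $[-p/2,p/2]$ and has integral zero. Its Fourier coefficients are $v_\omega=\mathbf E\{A_\omega(X)e^{i\omega\bar m(X)}\}$. By the Cauchy–Schwarz inequality and Parseval's identity,

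$$\Big(\int\|LF\|\,dy\Big)^2\le2\sum_{\omega\in\Omega}\|v_\omega\|^2 .$$

Choose complex unit vectors $e_\omega$ with $e_\omega^Tv_\omega=\|v_\omega\|$, and put $a_\omega=e_\omega^TA_\omega$. It remains to check that $(c\,a_\omega)$ is admissible.

Condition (S1) follows from Parseval's identity and (A1). Condition (S3) follows from $|a_\omega(x)|^2\le\int|e_\omega^TF(u,x)|^2/g_0(u)\,du$. For (S2), apply Parseval's identity to the increments of the $p$-periodic extension of $F(\cdot,x)$:

$$\sum_\omega|e^{i\omega t}-1|^2\|A_\omega(x)\|^2\le4p^2C_2^2\,t^{2s}\qquad(t>0).$$

Now average over $t\in[0,2/W]$. For $\omega\ge W$ the average of $|e^{i\omega t}-1|^2$ is at least one.

*Step 2: $\Psi_n\ge c\,n^{-1/2}$.* The function $F(u,x)=c\,\psi(u)/\sqrt n$ belongs to $\mathcal F_n$ for small $c$. It satisfies $\int y\,LF(y)\,dy=2c/(\pi\sqrt n)$, and $|y|\le p/2$ on the support of $LF$.

*Step 3: $\Psi_n\ge c\,\Phi_n$.* Let $(a_\omega)$ be admissible. By monotone convergence we may assume that only finitely many $a_\omega$ are nonzero. Regard

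$$F(u,x)=\big(\chi(u)e^{-i\omega u}a_\omega(x)\big)_\omega$$

as a real vector. It satisfies (A1) and (A3). By (S2), the sum $\sum_\omega|a_\omega(x)|^2$ is bounded, and

$$\sum_\omega|a_\omega(x)|^2\min\{4,\omega^2t^2\}\le\int_0^{2/t}2Wt^2\,W^{-2s}\,dW\le c'\,t^{2s}.$$

So (A2) holds up to a constant factor. Further, $\chi^2\le2g_0$, and the exponentials are orthogonal on $[-p/2,p/2]$. Hence (S3) gives $\int(e^TF)^2d\mu\le2p/n$ for every unit vector $e$. It follows that $c\,\Pi F\in\mathcal F_n$.

The component of $LF(y)$ with index $\omega$ is

$$e^{-i\omega y}\,\mathbf E\{\chi(y-\bar m(X))\,a_\omega(X)e^{i\omega\bar m(X)}\}.$$

The factors $e^{-i\omega y}$ do not affect the norm, and $\int\chi=1$. By Minkowski's inequality,

$$\int\|LF\|\,dy\ge\Big(\sum_\omega\big|\mathbf E\{a_\omega(X)e^{i\omega\bar m(X)}\}\big|^2\Big)^{1/2}.$$

With $\hat\chi(\omega)=\int\chi(u)e^{-i\omega u}du$, condition (S3) gives

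$$\int\|L(F-\Pi F)\|\,dy\le\mathbf E\Big(\sum_\omega|\hat\chi(\omega)|^2|a_\omega(X)|^2\Big)^{1/2}\le c'n^{-1/2}.$$

Thus $\Phi_n\le c'(\Psi_n+n^{-1/2})$, and Step 2 absorbs the last term.

*Step 4: The general upper bound.* Use (S3) for $\omega<W$ and (S2) for $\omega\ge W$. This gives $\Phi_n^2\le pW/n+W^{-2s}$. Take $W=n^{1/(2s+1)}$. □

### 5.5 Proof of Theorem 3

Divide $[0,1]^d$ into $M^d$ equal cubes $Q$, where $M=\lceil(4n)^{1/d}\rceil$. On $Q$ let $b(x)$ be the $r$-th power of the distance from $x$ to the boundary of $Q$. For signs $\xi=(\xi_Q)$ and $x\in Q$ put

$$\bar m_\xi(x)=\frac{1-\xi_Q}2,\qquad g_\xi(u,x)=g_0(u)+\delta\,\xi_Q\,b(x)\psi(u).$$

Outside $[0,1]^d$ put $\bar m_\xi=0$ and $g_\xi=g_0$. Then $g_\xi\in\mathcal G$ for a constant $\delta>0$ depending only on $s$ and $C_1$.

On $Q$ we have $\sin(\pi(\bar m_\xi(x)+u))=\xi_Q\sin(\pi u)$. Hence the true value of $\mathbf E\sin(\pi Y)$ is $\delta\int b\,dx$. The value under the simulated distribution is $\sum_Q\xi_Q\hat t_Q$. Here $|\hat t_Q|\le M^{-d}$, and $\hat t_Q$ is a function of the pairs $(\bar\epsilon_i,X_i)$ which does not depend on $\xi$.

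Changing $\xi_Q$ changes the distribution of the $n$ pairs by at most $\frac4\pi n\delta\int_Qb\,dx$ in total variation. So for independent uniform signs,

$$\mathbf E\sum_Q\xi_Q\hat t_Q\le M^{-d}\,\frac4\pi\,n\delta\int b\,dx\le\frac\delta\pi\int b\,dx .$$

For some $\xi$ the expected absolute error in $\mathbf E\sin(\pi Y)$ is therefore at least $\frac\delta2\int b\,dx\ge c\,n^{-r/d}$. The function $\sin(\pi y)$ is bounded by $1$ and has Lipschitz constant $\pi$. Thus this error is at most twice the total variation error, and at most $\pi$ times the $L_1$ error of the quantile function. □

### 5.6 Proofs of the corollaries

By Theorem 2 it suffices to bound $\Phi_n$. We repeatedly use that a function which is bounded by $t$ and has Lipschitz constant $t/\ell$ is Hölder continuous with exponent $r$ and constant $2t\ell^{-r}$. Functions on $[0,1]$ are continued constantly to $\mathbb R$.

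**Proof of Corollary 1.** Put $W=n^{1/(2\beta+1)}$. Smoothing $\bar m$ at scale $cW^{-1/H}$ gives a function $\tilde m$ with $|\tilde m-\bar m|\le1/(2W)$ and Lipschitz constant $c'W^{1/H-1}$. Put

$$a_\omega=c\,W^{-\beta-1/2}e^{-i\omega\tilde m}\qquad(W\le\omega<2W),$$

and $a_\omega=0$ otherwise. The vector $(a_\omega)$ has norm $O(W^{-\beta})$ and Lipschitz constant $O(W^{-\beta+1/H})$. Since $\beta\ge s$ and $\beta\ge r/H$, it is admissible for small $c$. Moreover $|\mathbf Ee^{i\omega(\bar m(X)-\tilde m(X))}|\ge\cos1$. Hence $\Phi_n\ge cW^{-\beta}$. The last assertion follows from the upper bound in Theorem 2. □

For the upper bounds we decompose an admissible family as follows. Let $X$ be uniform on $[0,1]$. By (S3) and (S2), the frequencies $\omega<1$ and $\omega\ge n^{1/(2s)}$ contribute $O(n^{-1/2})$ to $\Phi_n$. The others are covered by $O(\log n)$ blocks $W\le\omega<2W$ with $W\ge1$.

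Let $a$ be the vector of the $a_\omega$ in one block. Write $a=\sum_Qb_QI_Q$, where $Q$ runs through the dyadic subintervals of $[0,1]$. Here $b_Q$ is the average of $a$ over $Q$ minus its average over the parent of $Q$, with nothing subtracted for $Q=[0,1]$. For intervals of length $\ell$, conditions (S1)–(S3) give

$$\|b_Q\|\le c'\min\{W^{-s},\ell^r\},\qquad \ell\sum_Q\|b_Q\|^2\le c'\,W/n .$$

The lengths with $\ell^r\le n^{-1/2}$ contribute $O(n^{-1/2})$ per block, which leaves $O(\log n)$ lengths. Put

$$\Lambda(Q)=\max_{W\le\omega<2W}\Big|\int_Qe^{i\omega\bar m}dx\Big| .$$

By the Cauchy–Schwarz inequality, a group of at most $\lambda/\ell$ intervals of length $\ell$ contributes at most

$$c'\,\frac\lambda\ell\,t\,\max_Q\Lambda(Q),\qquad\text{where}\quad t=\min\Big\{W^{-s},\ \ell^r,\ \sqrt{W/(n\lambda)}\Big\}.\tag{12}$$

We also use van der Corput's lemma (Stein (1993), Chapter VIII): if $\bar m'$ is monotone on an interval and $|\bar m'|\ge\delta$ there, then the integral of $e^{i\omega\bar m}$ over the interval has modulus at most $3/(\omega\delta)$.

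**Proof of Corollary 2.** For $k\ge2$ there are two cases. If $r\le ks$, then $\eta=\eta'=\frac{r-s}{r(k-1)}$. If $r>ks$, then $\eta=1/k>\eta'=s/r$. In both cases

$$k\eta+s/r=1+\eta'.\tag{13}$$

*Upper bound in a).* Split $[0,1]$ into finitely many intervals on each of which $\bar m'$ is monotone and $|\bar m'|$ is at least $c$ times the $(k-1)$-th power of the distance to one endpoint. We apply the above decomposition to each of them. After an affine change of variable, which affects only constants, we may assume that the interval is $[0,1]$ and $|\bar m'(x)|\ge c\,x^{k-1}$.

For each $\ell$ we form the group consisting of $[0,\ell]$, and, for dyadic $\lambda\ge2\ell$, the groups of intervals contained in $[\lambda/2,\lambda]$. Over all blocks there are $O((\log n)^3)$ groups. We claim that each contributes at most $c'vw$ for some $v,w\in(0,1]$ with

$$n\,v^k\,w^{2+1/r}\le1,\qquad n\max\{v,w^{1/r}\}\,w^{2+1/s}\le1 .\tag{14}$$

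For $Q=[0,\ell]$ we have $\Lambda(Q)\le c'\min\{\ell,W^{-1/k}\}$, by van der Corput's lemma applied beyond $W^{-1/k}$. Use (12) with $\lambda=\ell$, and take $v=\min\{\ell,W^{-1/k}\}$ and $w=t$. Then

$$\ell\ge\max\{v,w^{1/r}\},\qquad n\ell w^2\le W\le\min\{v^{-k},w^{-1/s}\},$$

which gives (14).

For $Q\subset[\lambda/2,\lambda]$ we have $\Lambda(Q)\le c'\min\{\ell,\ell_0\}$ with $\ell_0=1/(W\lambda^{k-1})$. Take $v=\lambda$ and $w=t\min\{1,\ell_0/\ell\}$. Then $w^{1/r}\le\min\{\ell,\ell_0\}\le\lambda$, and

$$n\lambda w^2\le W\le\min\{\lambda^{1-k}w^{-1/r},\,w^{-1/s}\}.$$

This again gives (14).

It remains to deduce $vw\le n^{-\gamma}$. If $k\le2+1/r$, the first inequality in (14) gives $(vw)^{2+1/r}\le1/n$. Otherwise put $W_0=n^{1/(2s+1+\eta')}$, $v_0=W_0^{-\eta}$ and $w_0=W_0^{-s}$. Then $v_0w_0=n^{-\gamma}$, and by (13) both inequalities in (14) are equalities at $(v_0,w_0)$.

If $w\le w_0$, the first inequality gives $v\le v_0(w_0/w)^{(2+1/r)/k}\le v_0w_0/w$. If $w>w_0$, the second inequality excludes the case $\eta'=s/r$. Then $\eta'=\eta$, and it gives $v\le v_0(w_0/w)^{2+1/s}\le v_0w_0/w$.

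*Lower bound in a).* For $k\le2+1/r$ use Corollary 1 with $H=1$. Otherwise let $x_0$ be a point of order $k$. Put $W=W_0$, $\lambda=W^{-\eta'}$ and $\chi_\lambda(x)=\chi((x-x_0)/\lambda)$. For $W\le\omega<2W$ define

$$a_\omega=c\,W^{-s-1/2}\chi_\lambda\,e^{-i\omega\bar m}\quad\text{if } r\le ks,\qquad\quad a_\omega=c\,W^{-s-1/2}\chi_\lambda\quad\text{if } r>ks,$$

and put $a_\omega=0$ otherwise. We have $1/\lambda\le W^{s/r}$, and in the first case $W\lambda^{k-1}=W^{s/r}$. So the vector $(a_\omega)$ has norm $O(W^{-s})$ and Lipschitz constant $O(W^{-s+s/r})$. Since also $W^{-2s-1}\lambda=1/n$, it is admissible for small $c$.

In the first case we obtain $\Phi_n\ge cW^{-s}\lambda=c\,n^{-\gamma}$ directly. In the second case $\lambda W^{1/k}\to\infty$, and

$$\omega^{1/k}\Big|\int_0^1\chi_\lambda e^{i\omega\bar m}dx\Big|\longrightarrow\Big|\int_J\exp\Big(i\,\frac{\bar m^{(k)}(x_0)}{k!}\,t^k\Big)dt\Big|$$

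uniformly in $\omega\in[W,2W)$. Here $J$ is $\mathbb R$ if $x_0$ is an interior point and a half-line otherwise. To see this, substitute $x=x_0+\omega^{-1/k}t$. The integrand converges uniformly on $|t|\le A$, and by van der Corput's lemma and integration by parts the remaining range contributes $O(A^{1-k})$. The limit is positive, because $k\ge2$ and $\int_0^\infty e^{it^k}dt=\Gamma(1+1/k)e^{i\pi/(2k)}$. Thus $\Phi_n\ge cW^{-s-1/k}=c\,n^{-\gamma}$.

*Proof of b).* Let $x_0$ be a point of order $k$. Put $W=\lceil n^{1/(2s+2\eta+1)}\rceil$ and $\lambda=W^{-\eta}$. For signs $\xi_1,\dots,\xi_W$ define

$$\varphi_\xi(y)=W^{-s}\sum_{j=1}^W\xi_j\,\psi\big(8W(y-\bar m(x_0))-2j+1\big),$$

$$g_\xi(u,x)=g_0(u)+\delta\,\chi_\lambda(x)\,\varphi_\xi(u+\bar m(x)).$$

The perturbation integrates to zero in $u$, and for large $n$ it is supported in $|u|\le1/2$. It has size $O(W^{-s})$, and its Lipschitz constants are $O(W^{1-s})$ in $u$ and $O(W^{-s+s/r})$ in $x$. Hence $g_\xi\in\mathcal G$ for a small constant $\delta$.

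Under $g_\xi$ the density of $Y$ is $\tau_{g_0}+\delta\,\mathbf E\{\chi_\lambda(X)\}\,\varphi_\xi$. The function $\tau_{g_0}$ is bounded away from zero on $[\bar m(x_0),\bar m(x_0)+1/4]$, which contains the support of $\varphi_\xi$. Changing one sign changes this density on its own interval only. The change has $L_1$ norm of order $\delta W^{-s-\eta-1}$, and its $\chi^2$ divergence is $O(\delta^2W^{-2s-2\eta-1})=O(\delta^2/n)$. For small $\delta$, Assouad's lemma (Tsybakov (2009), Section 2.7.2) gives the lower bound $cW^{-s-\eta}\ge c\,n^{-\gamma'}$.

For $k>2+1/r$ the inequality $\gamma'<\gamma$ is clear. For $k\le2+1/r$ it follows from $s+\eta<r$, which holds because $r(k-1)>1$. □

**Proof of Corollary 3.** Almost every path is Hölder continuous with every exponent below $H$, so Corollary 1 gives the lower bound.

Let $1/2\le\vartheta<1/(2H)$. By Catellier and Gubinelli (2016, Theorem 1.4), almost every path satisfies

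$$\Big|\int_Qe^{i\omega\bar m}dx\Big|\le c'\,\omega^{-\vartheta}\ell^{1/2}$$

for all $\omega>0$ and all intervals $Q\subset[0,1]$ of length $\ell$. Apply (12) with $\lambda=1$. Put $\beta'=2\vartheta r$ and $t_0=n^{-\beta'/(2\beta'+1)}$. Since $W\ge nt^2$ and $\ell\ge t^{1/r}$, each of the $O((\log n)^2)$ groups contributes at most

$$c'\,t\min\{1,W^{-\vartheta}\ell^{-1/2}\}\le c'\,t\min\big\{1,(t_0/t)^{\vartheta(2+1/\beta')}\big\}\le c'\,t_0 .$$

Let $\vartheta$ increase to $1/(2H)$ along a sequence. Together with the bound $R_n\le c'n^{-s/(2s+1)}$ from Theorem 2, this proves the assertion. □

## References

[1] Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science*, **382**, pp. 669–674.

[2] Bott, A. and Kohler, M. (2017). Nonparametric estimation of a conditional density. *Annals of the Institute of Statistical Mathematics*, **69**, pp. 189–214.

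[3] Catellier, R. and Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Processes and their Applications*, **126**, pp. 2323–2366.

[4] Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica*, **78**, pp. 1093–1125.

[5] Devroye, L., Felber, T. and Kohler, M. (2013). Estimation of a density using real and artificial data. *IEEE Transactions on Information Theory*, **59**, pp. 1917–1928.

[6] Ditkowski, A., Fibich, G. and Sagiv, A. (2020). Density estimation in uncertainty propagation problems using a surrogate model. *SIAM/ASA Journal on Uncertainty Quantification*, **8**, pp. 261–300.

[7] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Annals of Statistics*, **19**, pp. 633–701.

[8] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, **18**, pp. 1416–1437.

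[9] Doumèche, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

[10] Efromovich, S. (2007). Conditional density estimation in a regression setting. *Annals of Statistics*, **35**, pp. 2504–2535.

[11] Escanciano, J. C. and Jacho-Chávez, D. T. (2012). $\sqrt n$-uniformly consistent density estimation in nonparametric regression models. *Journal of Econometrics*, **167**, pp. 305–316.

[12] Garnett, J. B. and Jones, P. W. (1982). BMO from dyadic BMO. *Pacific Journal of Mathematics*, **99**, pp. 351–371.

[13] Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics*, **37**, pp. 2278–2300.

[14] Juditsky, A. and Nemirovski, A. (2018a). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, **46**, pp. 1603–1629.

[15] Juditsky, A. and Nemirovski, A. (2018b). Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning*, **1**, pp. 171–225.

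[16] Kersting, S. and Kohler, M. (2020). Uncertainty quantification in case of imperfect models: a review. arXiv:2012.09449.

[17] Kohler, M. and Krzyżak, A. (2017). Estimating quantiles in imperfect simulation models using conditional density estimation. Preprint, November 16, 2017.

[18] Kohler, M. and Krzyżak, A. (2021). Estimation of a density using an improved surrogate model. *Electronic Journal of Statistics*, **15**, pp. 650–690.

[19] Nazarov, F., Treil, S. and Volberg, A. (2003). The $Tb$-theorem on non-homogeneous spaces. *Acta Mathematica*, **190**, pp. 151–239.

[20] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, **16**, pp. 120–133.

[21] Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, **16**, pp. 285–319.

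[22] Schick, A. and Wefelmeyer, W. (2009). Convergence rates of density estimators for sums of powers of observations. *Metrika*, **69**, pp. 249–264.

[23] Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

[24] Støve, B. and Tjøstheim, D. (2012). A convolution estimator for the density of nonlinear regression observations. *Scandinavian Journal of Statistics*, **39**, pp. 282–304.

[25] Takeishi, S., Ding, J. and He, X. (2026). On prediction-powered inference for quantile regression via convolution smoothing. arXiv:2606.04128.

[26] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[27] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
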